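\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[The sharp rate in the monotonicity principle]{The sharp rate in the monotonicity principle for martingale optimal transport on the real line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far from optimal a martingale coupling on the real line can be if no rearrangement of at most $k$ of its points lowers the cost. Fix any two distinct marginals in convex order with piecewise continuous densities and a finite moment of order $p>1$. The worst excess cost, over cost functions with a concave local modulus of continuity $\omega$ (with a linear weight at infinity), is then of exact order $\omega(1/k)$. In classical optimal transport the excess is $O(1/k)$ for every bounded cost. The lower bound is obtained by embedding a sparse random graph into the given marginals. The upper bound is a quantitative form of Wiesel's derivation of the monotonicity principle from stability.
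\end{abstract}
\maketitle

\section{Introduction: The monotonicity principle and the size of competitors}

Let $\mu,\nu$ be probability measures on $\R$ in convex order, and let $\M(\mu,\nu)$ consist of the laws of all one-step martingales $(X,Y)$ with $X\sim\mu$ and $Y\sim\nu$. For a cost function $c$, the martingale optimal transport (MOT) problem asks for
\begin{align}\label{eq:mot}
C(\mu,\nu):=\inf_{\pi\in\M(\mu,\nu)}\int c(x,y)\,\pi(dx,dy).
\end{align}
A basic tool for its study is the monotonicity principle of \cite{BJ}. It says that an optimiser lives on a set $\Gamma$ such that no finitely supported measure on $\Gamma$ can be made cheaper while its marginals and conditional barycentres are kept. The converse was proved in \cite{BJ} for bounded continuous costs, and in \cite{Gr} for non-negative upper semicontinuous costs dominated by a sum of integrable functions. In \cite{Wi} it is deduced from continuity of $(\mu,\nu)\mapsto C(\mu,\nu)$, for marginals with a moment of order $p>1$ and continuous costs of matching growth. The link between monotonicity and stability is also central to \cite{BP} and \cite{BJMP}. For recent quantitative stability estimates see \cite{MW}.

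These converse results test $\Gamma$ against measures with arbitrarily many atoms. Applications tend to use very few: three points already identify the left-curtain coupling of \cite{BJ}. In this paper we ask what remains of the principle when only $k$ points may be tested, and we call a coupling that passes this test \emph{$k$-optimal}. Let $\Delta_k(\mu,\nu,\omega)$ be the largest excess $\int c\,d\pi-C(\mu,\nu)$ of a $k$-optimal coupling, where $c$ has modulus of continuity $\omega$ in the sense of \eqref{eq:class} below. For \emph{every} pair $\mu\ne\nu$ with piecewise continuous densities and a moment of order $p>1$ we prove
\begin{align}\label{eq:main}
\Delta_k(\mu,\nu,\omega)\asymp\omega(1/k),
\end{align}
with constants that depend on neither $k$ nor the concave function $\omega$. We are not aware of an earlier rate in $k$ for MOT, in either direction.

The lower bound has no counterpart in classical optimal transport. There, cycles of length $k$ certify optimality up to $O(1/k)$ for any bounded Borel cost (Lemma \ref{lem:ot}). For martingales and $s$-H\"older costs, $s<1$, the error is $k^{-s}$. So an argument that passes through continuity of the cost, as the one in \cite{Wi} does, can give the true rate, and no purely combinatorial argument can improve on it.

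Our upper bound follows the plan of \cite{Wi}: discretise inside $\Gamma$ using Tchakaloff's theorem, then apply a stability estimate. To lose nothing on the way, we discretise two couplings at once and compare marginals through their call functions. The stability estimate uses the idea of \cite{BLO} of normalising a dual optimiser when the cost is semiconvex. The lower bound rests on a linear system that is inconsistent, although all its small subsystems have uniformly bounded solutions. It is modelled on expander codes \cite{SS} and their analogues over the reals \cite{GLW}. Locally sparse graphs are also a familiar obstacle to local search, see \cite{HS}.

Section \ref{sec:main} contains the statements. Section \ref{sec:approx} lists two approximation results, whose proofs are in the appendix. The upper bound is proved in Section \ref{sec:upper}, the lower bound in Section \ref{sec:lower}, and everything else in Section \ref{sec:rest}.

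\section{Main results}\label{sec:main}

\subsection{Notation}
We write $\mathcal P_p(\R)$ for the probability measures with finite $p$th moment, and $\preceq_c$ for the convex order. A measure $\alpha$ on $\R^2$ has marginals $\alpha^1,\alpha^2$ and disintegration $(\alpha_x)_{x\in\R}$. It is a \emph{martingale measure} if $\alpha_x$ has mean $x$ for $\alpha^1$-a.e.\ $x$. Distances in $\R^2$ are taken in the $\ell^1$-norm.

The \emph{call function} of a finite measure $\rho$ with finite first moment is $U_\rho(t):=\int(y-t)^+\rho(dy)$. If $\rho,\rho'$ have the same mass and mean, then $\rho\preceq_c\rho'$ is equivalent to $U_\rho\le U_{\rho'}$. By \cite{St} it is also equivalent to the existence of a martingale measure with these marginals. The \emph{quantisation error} of $\nu\in\mathcal P_1(\R)$ is
\[
Q_n(\nu):=\inf_{G\subseteq\R,\ 1\le|G|\le n}\int\dist(y,G)\,\nu(dy).
\]
It always tends to zero, and it is at most $R/(2n)$ if $\nu$ lives on an interval of length $R$. If $\nu\in\mathcal P_p(\R)$ for some $p>1$, then $\sup_n nQ_n(\nu)<\infty$, see \cite[Section 6]{GL}.

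A \emph{modulus} is a continuous, concave, non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. We often use that
\begin{align}\label{eq:concave}
\min(\lambda,1)\,\omega(t)\le\omega(\lambda t)\le\max(\lambda,1)\,\omega(t),\qquad\lambda,t\ge0.
\end{align}

\begin{definition}
A \emph{competitor} of a finitely supported measure $\alpha$ on $\R^2$ is a measure $\alpha'$ with the same marginals such that $\alpha_x$ and $\alpha'_x$ have the same mean for every atom $x$ of $\alpha^1$. A set $\Gamma\subseteq\R^2$ is \emph{$k$-optimal} for $c$ if $\int c\,d\alpha\le\int c\,d\alpha'$ whenever $\alpha$ is supported on at most $k$ points of $\Gamma$ and $\alpha'$ is a competitor of $\alpha$. A coupling is $k$-optimal if it is concentrated on a $k$-optimal Borel set.
\end{definition}

The sets in the monotonicity principle are those that are $k$-optimal for all $k$.

\subsection{The excess cost of $k$-optimal couplings: upper bounds}
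The upper bounds need no densities, and no regularity of $c$ in the first variable.

\begin{theorem}\label{thm:upper}
Let $\mu\preceq_c\nu$ be in $\mathcal P_1(\R)$, and let $c:\R^2\to\R$ be Borel and integrable under every element of $\M(\mu,\nu)$. Let $n\in\N$ and let $\pi\in\M(\mu,\nu)$ be $16n$-optimal.
\begin{enumerate}[(i)]
\item If $\omega$ is a modulus and $|c(x,y)-c(x,y')|\le\omega(|y-y'|)$ for all $x,y,y'$, then
\[
\int c\,d\pi-C(\mu,\nu)\le18\,\omega(Q_n(\nu)).
\]
\item Let $\nu$ live on a compact interval $J$ of length $R>0$, and let $s\in(1,2]$. If $c$ is differentiable in $y$ and $|\partial_yc(x,y)-\partial_yc(x,y')|\le M|y-y'|^{s-1}$ for all $x,y,y'\in J$, then
\[
\int c\,d\pi-C(\mu,\nu)\le3M(R/n)^s.
\]
\end{enumerate}
\end{theorem}

\subsection{The excess cost of $k$-optimal couplings: the lower bound}
Let $\mathcal C_\omega$ be the set of functions $c:\R^2\to\R$ such that, for all $x,y\in\R$ and $t\in[0,1]$,
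\begin{align}\label{eq:class}
|c(x,y+t)-c(x,y)|\le\omega(t),\qquad|c(x+t,y)-c(x,y)|\le(1+|y|)\,\omega(t).
\end{align}
These functions are continuous and satisfy
\begin{align}\label{eq:growth}
|c(x,y)-c(0,0)|\le\omega(1)(2+|x|+|y|),
\end{align}
so they are among the costs considered in \cite{Wi}. For compactly supported marginals the weight $1+|y|$ affects only constants. We set
\[
\Delta_k(\mu,\nu,\omega):=\sup\Big\{\int c\,d\pi-C(\mu,\nu)\ :\ c\in\mathcal C_\omega,\ \pi\in\M(\mu,\nu)\text{ is $k$-optimal for }c\Big\}.
\]

\begin{assumption}\label{ass}
The measures $\mu,\nu\in\mathcal P_1(\R)$ satisfy $\mu\preceq_c\nu$ and $\mu\ne\nu$. They have densities $f_\mu,f_\nu$ that are continuous outside a finite set.
\end{assumption}

Our main result is the following.

\begin{theorem}\label{thm:lower}
Under Assumption \ref{ass} there is a constant $a=a(\mu,\nu)>0$ with the following property. For every $k\in\N$ and every modulus $\omega$ there exist $c\in\mathcal C_\omega$, a closed set $\Gamma$ that is $k$-optimal for $c$, and $\pi,\pi'\in\M(\mu,\nu)$, both concentrated on $\Gamma$, such that
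\[
\int c\,d\pi-\int c\,d\pi'\ge a\,\omega(1/k).
\]
\end{theorem}

\begin{corollary}\label{cor:rate}
Let Assumption \ref{ass} hold and let $\nu\in\mathcal P_p(\R)$ for some $p>1$. Then there are $0<a\le b<\infty$, depending only on $\mu$ and $\nu$, such that
\[
a\,\omega(1/k)\le\Delta_k(\mu,\nu,\omega)\le b\,\omega(1/k)\qquad\text{for all }k\in\N\text{ and all moduli }\omega.
\]
\end{corollary}

This covers any two distinct Gaussian, log-normal or uniform laws in convex order. Take $\omega(t)=t^s$ with $s\le1$. Then an excess cost of $\epsilon$ can always be detected on $O(\epsilon^{-1/s})$ points as $\epsilon\to0$, and this many points may be needed.

\subsection{Comparison with classical optimal transport}
The next lemma is a finite form of the argument in \cite{Be}. We include it only for contrast.

\begin{lemma}\label{lem:ot}
Let $c:\R^2\to[0,1]$ be Borel. Let $\pi$ be a probability measure concentrated on a set, any $k$ points $(x_i,y_i)$ of which (repetitions allowed) satisfy $\sum_{i=1}^kc(x_i,y_i)\le\sum_{i=1}^kc(x_{i+1},y_i)$, where $x_{k+1}:=x_1$. Then $\int c\,d\pi\le\int c\,d\pi'+1/k$ for every $\pi'$ with the same marginals as $\pi$.
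\end{lemma}

Under the martingale constraint, no sequence tending to zero can take the place of $1/k$.

\begin{corollary}\label{cor:norate}
Let Assumption \ref{ass} hold and let $\nu$ have compact support. There is $a'>0$ such that, for every $k$, some continuous $c:\R^2\to[0,1]$ admits a $k$-optimal $\pi\in\M(\mu,\nu)$ with $\int c\,d\pi\ge C(\mu,\nu)+a'$.
\end{corollary}

The reason for the difference is as follows. A classical rearrangement splits into cycles, and a long cycle can be closed early at a bounded price. Once barycentres must be preserved, a change of $\alpha_x$ involves at least three points, so rearrangements branch. On a locally tree-like support, a fixed proportion of any small rearrangement is then forced to leave the support, and a bounded penalty makes it unprofitable.

\subsection{Smooth costs}
The exponents in Theorem \ref{thm:upper}(ii) are also optimal, and smoothness beyond two derivatives does not improve them. This is much simpler than Theorem \ref{thm:lower}. An atom of $\nu$ lets us import the rotation examples known from cyclical monotonicity, see \cite{As} and \cite{AP}.

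\begin{example}\label{ex}
Let $s\in(1,2]$. Let $f$ be $1$-periodic, positive and smooth on $\R\setminus\mathbb Z$, with $f(d)=|d|^s$ for $|d|\le1/4$. Put $c(x,y):=yf(y-x)$, which is $C^\infty$ if $s=2$, and
\[
\mu(dx):=\frac{\mathbf 1_{[1,2)}(x)}{x\log2}\,dx,\qquad
\nu(dy):=\frac{\mathbf 1_{[2,3)}(y)}{y\log2}\,dy+\frac{\log(4/3)}{\log2}\,\delta_0(dy).
\]
For all large $k$ there is a $k$-optimal $\pi\in\M(\mu,\nu)$ with $\int c\,d\pi-C(\mu,\nu)=(2k)^{-s}/\log2$.
\end{example}

Two questions remain open. The cost in Theorem \ref{thm:lower} depends on $k$, and we do not know whether one cost can serve for all $k$. Also, for $s>1$ we do not know whether the order $k^{-s}$ is attained at every pair of marginals satisfying Assumption \ref{ass}.

\section{Two approximation results}\label{sec:approx}

The first result replaces two martingale couplings by finitely supported ones. Its point is the factor $1/n$ in (iii).

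\begin{lemma}\label{lem:disc}
Let $\mu,\nu\in\mathcal P_1(\R)$ and $\pi,\pi'\in\M(\mu,\nu)$. Let $c$ be integrable under both, and let $\Gamma$ be Borel with $\pi(\Gamma)=1$. Let $n\in\N$ and $Q>Q_n(\nu)$. Then there are a set $G\subseteq\R$ with $1\le|G|\le2n-1$, and finitely supported martingale probability measures $\alpha,\beta$ on $\R\times\supp(\nu)$ with $\alpha^1=\beta^1$, such that
\begin{enumerate}[(i)]
\item $\alpha$ is supported on at most $16n$ points of $\Gamma$,
\item $\int c\,d\alpha-\int c\,d\beta=\int c\,d\pi-\int c\,d\pi'$,
\item $\|U_{\alpha^2}-U_{\beta^2}\|_\infty\le Q/n$,
\item $\int\dist(y,G)\,\alpha^2(dy)=\int\dist(y,G)\,\beta^2(dy)\le Q$.
\end{enumerate}
\end{lemma}

The second result is a stability estimate in terms of call functions.

\begin{lemma}\label{lem:stab}
Let $\alpha,\beta$ be finitely supported martingale probability measures with $\alpha^1=\beta^1$. Let $q:\R\to\R$ be convex, with all its slopes in an interval of length $\Lambda$. Suppose that $q+\tilde c(x,\cdot)$ and $q-\tilde c(x,\cdot)$ are convex for every atom $x$ of $\alpha^1$. Then some $\alpha'\in\M(\alpha^1,\alpha^2)$ satisfies
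\[
\int\tilde c\,d\alpha'\le\int\tilde c\,d\beta+3\Lambda\|U_{\alpha^2}-U_{\beta^2}\|_\infty.
\]
\end{lemma}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Let $\Gamma$ be a $16n$-optimal Borel set carrying $\pi$. Fix $\pi'\in\M(\mu,\nu)$ and $Q>Q_n(\nu)$, and take $G,\alpha,\beta$ from Lemma \ref{lem:disc}. Suppose that $\tilde c,q,\Lambda$ are as in Lemma \ref{lem:stab}, and that $|c(x,y)-\tilde c(x,y)|\le\epsilon(y)$ on $\supp(\alpha^1)\times\supp(\nu)$ for some function $\epsilon$. The measure $\alpha'$ of Lemma \ref{lem:stab} is a competitor of $\alpha$, so $\int c\,d\alpha\le\int c\,d\alpha'$. Therefore
\begin{align}\label{eq:key}
\int c\,d\pi-\int c\,d\pi'\le\int c\,d\alpha'-\int c\,d\beta\le\int\epsilon\,d\alpha^2+\int\epsilon\,d\beta^2+\frac{3\Lambda Q}{n}.
\end{align}

\begin{proof}[Proof of (i)]
Put $L:=\omega(Q)/Q$ and $c_L(x,y):=\inf_z\{c(x,z)+L|y-z|\}$. By \eqref{eq:concave} we have $\omega(t)\le\omega(Q)+Lt$. Hence $c-\omega(Q)\le c_L\le c$, and $c_L$ is $L$-Lipschitz in $y$. Let $\tilde c(x,\cdot)$ interpolate $c_L(x,\cdot)$ linearly between the points of $G$, and be constant on the two outer half-lines. This function is $L$-Lipschitz, so its slope jumps by at most $2L$ at each point of $G$. We may thus take
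\[
\epsilon(y)=\omega(Q)+2L\dist(y,G),\qquad q(y)=L\sum_{t\in G}|y-t|,\qquad\Lambda=4Ln.
\]
By Lemma \ref{lem:disc}(iv), the right side of \eqref{eq:key} is at most $2\omega(Q)+4LQ+12LQ=18\omega(Q)$. Let $Q\downarrow Q_n(\nu)$ and optimise over $\pi'$.
\end{proof}

\begin{proof}[Proof of (ii)]
Divide $J$ into $n$ intervals of length $h=R/n$, with interior nodes $t_1,\dots,t_{n-1}$. For $x\in J$ let $\tilde c(x,\cdot)$ be the piecewise linear interpolant of $c(x,\cdot)$, continued affinely beyond $J$. On $J$ its slope differs from $\partial_yc$ by at most $Mh^{s-1}$, so we may take $\epsilon=Mh^s/2$. The jump of its slope at $t_i$ is
\[
\frac1h\int_{t_i}^{t_i+h}\big(\partial_yc(x,y)-\partial_yc(x,y-h)\big)\,dy,
\]
which is at most $Mh^{s-1}$ in absolute value. So $q(y)=\frac12Mh^{s-1}\sum_i|y-t_i|$ and $\Lambda=nMh^{s-1}$ are admissible. As $Q\downarrow Q_n(\nu)\le h/2$, \eqref{eq:key} gives the bound $Mh^s+\frac32Mh^s$.
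\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

\subsection{A linear system that is solvable only locally}
We consider multigraphs $(V,E)$ in which $V$ has two sides of $n$ vertices each, and $E$ is the disjoint union of five perfect matchings between the sides. Put $\iota_v=1$ on one side and $\iota_v=-1$ on the other. For $S\subseteq V$ let $E(S)$ be the set of edges with both ends in $S$. For $j=0,\dots,4$ we label the edges of the $j$th matching, in any order, by the numbers
\[
u_e=\frac{2j+i/n}{9},\qquad i=0,\dots,n-1.
\]
Then $u_e\in[0,1]$, and $|u_e-u_f|\ge1/9$ whenever $e\ne f$ share a vertex. Set $\kappa:=1/162$. We start with a standard first moment computation.

\begin{lemma}\label{lem:sparse}
There is $\gamma\in(0,1)$ such that, for every $n$, some graph as above satisfies $|E(S)|\le(1+\kappa/4)|S|$ for all $S\subseteq V$ with $|S|\le\gamma n$.
\end{lemma}

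\begin{proof}
Choose the matchings independently and uniformly. Fix $S$ with $1\le|S|=m\le\gamma n$. An edge is specified by its matching and its end on the first side, and at most $5m$ edges have that end in $S$. Any $l$ of them all have their other end in $S$ with probability at most $(m/n)^l$. So $S$ violates the inequality with probability at most $2^{5m}(m/n)^{(1+\kappa/4)m}$. There are at most $(6n/m)^m$ sets of size $m$. The probability of some violation is thus at most $\sum_{m\ge1}(192\gamma^{\kappa/4})^m$, which is less than one if $\gamma^{\kappa/4}=1/600$.
\end{proof}

Fix such a graph and define $D:\R^E\to\R^{4n}$ by
\[
D\zeta:=\Big(\sum_{e\ni v}\zeta_e,\ \sum_{e\ni v}\zeta_eu_e\Big)_{v\in V}.
\]

\begin{lemma}\label{lem:expand}
If $|S|\le\gamma n$ and $\zeta\in\R^E$ vanishes outside $E(S)$, then $\|\zeta\|_1\le2000\|D\zeta\|_1$.
\end{lemma}

\begin{proof}
We use the strictly convex weight $w(u):=1+u^2$ and put
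\[
p_e:=w(u_e)|\zeta_e|,\qquad P_v:=\sum_{e\ni v}p_e,\qquad R_v:=\Big|\sum_{e\ni v}\zeta_e\Big|+\Big|\sum_{e\ni v}\zeta_eu_e\Big|.
\]
Fix $v$ and $e\ni v$. The tangent to $w$ at $u_e$ is
\[
\ell(u)=w(u)-(u-u_e)^2=(1-u_e^2)+2u_eu.
\]
Its coefficients lie in $[0,2]$, so $|\sum_{f\ni v}\zeta_f\ell(u_f)|\le2R_v$. For $f\ni v$ with $f\ne e$ we have
$0\le\ell(u_f)\le w(u_f)-1/81\le(1-\kappa)w(u_f)$. Hence $p_e\le(1-\kappa)(P_v-p_e)+2R_v$, and so
\begin{align}\label{eq:half}
\max_{e\ni v}p_e\le\frac{1-\kappa}{2-\kappa}P_v+2R_v\le\frac12\Big(1-\frac\kappa2\Big)P_v+2R_v.
\end{align}
For $t>0$, every edge with $p_e>t$ has both ends in $S_t:=\{v:\max_{e\ni v}p_e>t\}\subseteq S$. By Lemma \ref{lem:sparse} there are at most $(1+\kappa/4)|S_t|$ such edges. Put $P:=\sum_ep_e=\frac12\sum_vP_v$. Integrating over $t$ and using \eqref{eq:half}, we get
\[
P\le\Big(1+\frac\kappa4\Big)\sum_v\max_{e\ni v}p_e\le\Big(1-\frac\kappa4\Big)P+3\|D\zeta\|_1.
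\]
Thus $\|\zeta\|_1\le P\le(12/\kappa)\|D\zeta\|_1$, and $12/\kappa=1944$.
\end{proof}

\begin{lemma}\label{lem:sigma}
There is $\sigma\in[-1,1]^E$ with the following properties.
\begin{enumerate}[(i)]
\item $D\sigma=0$ and $\sum_e\sigma_e^2\ge n$.
\item For every $S\subseteq V$ with $|S|\le\gamma n$ there are numbers $(\varphi_v,h_v)_{v\in V}$ and $(\psi_e)_{e\in E}$, of absolute value at most $10^4$, such that
\[
\iota_v\sigma_e=\varphi_v+h_vu_e+\psi_e\qquad\text{whenever }v\in S\text{ and }e\ni v.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma$ be an extreme point of $\ker D\cap[-1,1]^E$. At most $4n$ of its $5n$ coordinates lie in $(-1,1)$, since otherwise a non-zero element of $\ker D$ would be supported on them. This gives (i).

For (ii), consider the $\zeta$ vanishing outside $E(S)$. By Lemma \ref{lem:expand}, the functional $D\zeta\mapsto2\sum_e\sigma_e\zeta_e$ is well defined on a subspace of $(\R^{4n},\|\cdot\|_1)$ and has norm at most $4000$. A Hahn--Banach extension gives $a_v,b_v\in[-4000,4000]$ with
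\[
2\sigma_e=\sum_{v\in e}(a_v+b_vu_e)\qquad\text{for all }e\in E(S).
\]
Put $\varphi_v:=\iota_va_v$ and $h_v:=\iota_vb_v$. If $e$ has an end $v\in S$, put $\psi_e:=\iota_v(\sigma_e-a_v-b_vu_e)$. When both ends lie in $S$, they give the same value by the last display. For all other edges put $\psi_e:=0$.
\end{proof}

\subsection{Construction of the couplings}\label{sec:couplings}
We first find room for the graph inside the marginals.

\begin{lemma}\label{lem:intervals}
Under Assumption \ref{ass} there are disjoint compact intervals $J_-<J_0<J_+$ of a common length $9\delta\in(0,1]$ with the following properties. The density $f_\mu$ is continuous and positive on $J_0$, the density $f_\nu$ is continuous and positive on $J_-\cup J_+$, and $\eta:=\min_J(U_\nu-U_\mu)>0$, where $J$ is the convex hull of the three intervals.
\end{lemma}

\begin{proof}
The function $W:=U_\nu-U_\mu$ is $C^1$, non-negative and not identically zero, and $W''=f_\nu-f_\mu$. Let $(l,r)$ be a component of $\{W>0\}$. Both $W$ and $W'$ tend to zero at $l$ and at $r$, whether these are finite or not. So $W$ is not convex on $(l,r)$, and $f_\mu$ is positive and continuous near some $x_0\in(l,r)$. If $W$ were concave on $(l,x_0)$ or on $(x_0,r)$, we would get $W(x_0)\le0$. Hence each of these intervals contains a point near which $f_\nu$ is positive and continuous. Take short intervals around the three points.
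\end{proof}

Fix $k$, put $n:=\lceil k/\gamma\rceil$, and take the graph and the vector $\sigma$ from above. In the rest of this section $K,L,M,\tau$ are positive constants depending only on $\mu$ and $\nu$, and $K$ may change from line to line.

Put $y_e:=\min J_++9\delta u_e$. Place points $(\bar x_v)_{v\in V}$ in $J_0$ and $(\bar z_v)_{v\in V}$ in $J_-$, with spacing $\delta/n$ and starting at the left endpoints. Vertex $v$ will send mass from an interval starting at $\bar x_v$ to six intervals. Five of these start at the points $y_e$, $e\ni v$, and each is shared with the other end of $e$. The sixth starts at $\bar z_v$ and is used by $v$ alone.

For $t\in[0,\delta/n]$ let $m_e(t):=\frac12f_\nu(y_e+t)$. For each $v$ consider the system
\begin{align}\label{eq:ode}
\begin{split}
f_\nu(z_v)\,\dot z_v&=r_v:=\sum_{e\ni v}m_e(t)\,\frac{y_e+t-x_v}{x_v-z_v},\qquad z_v(0)=\bar z_v,\\
f_\mu(x_v)\,\dot x_v&=r_v+\sum_{e\ni v}m_e(t),\qquad x_v(0)=\bar x_v.
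\end{split}
\end{align}
On $[0,\delta/n]\times J_0\times J_-$ the two velocities are continuous functions of $(t,x_v,z_v)$ with values in $[1/M,M]$, for some $M\ge1$. Choose $\tau>0$ such that
\begin{align}\label{eq:tau}
M\tau\le\delta/2,\qquad2M\tau\,|J|\max_{J_0}f_\mu\le\eta,
\end{align}
and put $T:=\tau/n$. Extend the velocities by projecting $(x_v,z_v)$ onto $J_0\times J_-$. Peano's theorem then gives a $C^1$ solution on $[0,T]$. Both components increase, by at most $\delta/(2n)$, so the solution stays in $J_0\times J_-$ and solves \eqref{eq:ode}. Define
\[
A_v:=x_v((0,T)),\qquad A:=\bigcup_vA_v,\qquad B:=\bigcup_vz_v((0,T))\cup\bigcup_e(y_e,y_e+T).
\]
In each of $A$ and $B$, the intervals have length at most $\delta/(2n)$ and mutual distance at least $\delta/(2n)$. Consider the measure
\[
\hat\pi:=\sum_v\int_0^T\Big(r_v(t)\,\delta_{(x_v(t),z_v(t))}+\sum_{e\ni v}m_e(t)\,\delta_{(x_v(t),y_e+t)}\Big)\,dt.
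\]
It is a martingale measure by the definition of $r_v$. By \eqref{eq:ode}, and since every edge has two ends, its marginals are exactly $\mu|_A$ and $\nu|_B$.

The function $U_{\nu|_B}-U_{\mu|_A}$ vanishes outside $J$. On $J$ it is at most $|J|\mu(A)$, which is at most $\eta$ by \eqref{eq:tau}. Hence $\mu|_{A^c}\preceq_c\nu|_{B^c}$, and there is a martingale measure $\check\pi$ with these marginals. With $m_*:=\frac12\min_{J_+}f_\nu$ we define
\begin{align}\label{eq:pi}
\pi:=\hat\pi+\check\pi,\qquad
\pi':=\pi-m_*\sum_v\sum_{e\ni v}\iota_v\sigma_e\int_0^T\delta_{(x_v(t),y_e+t)}\,dt.
\end{align}
Clearly $\pi\in\M(\mu,\nu)$. The measure $\pi'$ is non-negative because $|\sigma_e|\le1$. Its second marginal is $\nu$ because the two ends of an edge have opposite signs. Finally, $D\sigma=0$ gives $\sum_{e\ni v}\sigma_e=\sum_{e\ni v}\sigma_e(y_e+t)=0$, so the first marginal and the barycentres are unchanged. Thus $\pi'\in\M(\mu,\nu)$. Both couplings live on
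\[
\Gamma:=(A^c\times B^c)\cup\bigcup_v\{(x_v(t),z_v(t)):0<t<T\}\cup\bigcup_v\bigcup_{e\ni v}\{(x_v(t),y_e+t):0<t<T\}.
\]
This set is closed, since all the curves have their endpoints in $A^c\times B^c$.

\subsection{Construction of the cost}
Let $\theta(t):=\min(t,T-t)$. For $e\ni v$ and $t,t'\in[0,T]$ put
\[
g(x_v(t),y_e+t'):=\iota_v\sigma_e\min(\theta(t),\theta(t')),
\]
and put $g:=0$ outside these disjoint rectangles. As $g$ vanishes on their boundaries, it is $M$-Lipschitz on $\R^2$. By \eqref{eq:pi} and Lemma \ref{lem:sigma}(i),
\begin{align}\label{eq:gain}
\int g\,d\pi-\int g\,d\pi'=2m_*\sum_e\sigma_e^2\cdot\frac{T^2}4\ge\frac{m_*\tau^2}{2n}.
\end{align}
We now add a penalty that vanishes on $\Gamma$:
\[
c_0(x,y):=g(x,y)+2L\dist((x,y),\Gamma)+L\dist(x,A^c)\dist(y,J).
\]

\begin{lemma}\label{lem:kopt}
There is $L$, depending only on $\mu$ and $\nu$, such that $\Gamma$ is $k$-optimal for $c_0$.
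\end{lemma}

\begin{proof}
Let $\alpha$ be supported on at most $k$ points of $\Gamma$. Let $S$ be the set of $v$ such that $\dist(x,A_v)<\delta/(4n)$ for some atom $x$ of $\alpha^1$. Each atom contributes at most one vertex, so $|S|\le k\le\gamma n$. Since $u_e$ is a fixed affine function of $y_e$, Lemma \ref{lem:sigma}(ii) provides numbers $\varphi_v,h_v,\psi_e\in[-K,K]$ with
\begin{align}\label{eq:local}
\iota_v\sigma_e=\varphi_v+h_vy_e+\psi_e\qquad\text{for }v\in S,\ e\ni v.
\end{align}
Define $\Phi,H$ on $A$ and $\Psi$ on $B$ by
\begin{align*}
\Phi(x_v(t))&:=\theta(t)(\varphi_v-h_vt),&\Psi(y_e+t)&:=\theta(t)\psi_e,\\
H(x_v(t))&:=\theta(t)h_v,&\Psi(z_v(t))&:=-\theta(t)\big(\varphi_v+h_v(z_v(t)-t)\big),
\end{align*}
and extend all three functions by zero. They are $K$-Lipschitz and bounded by $K$, because $\theta$ vanishes at $0$ and $T$, and $\dot x_v,\dot z_v\in[1/M,M]$. Put
\[
\xi(x,y):=\Phi(x)+H(x)y+\Psi(y).
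\]
Both $\xi$ and $g$ vanish on $A^c\times B^c$ and at all points $(x_v(t),z_v(t))$. By \eqref{eq:local} they also agree at $(x_v(t),y_e+t)$ if $v\in S$ and $e\ni v$. By the choice of $S$, this shows that
\begin{align}\label{eq:agree}
\xi(x',y')=g(x',y')\quad\text{if }(x',y')\in\Gamma\text{ and }\dist(x',\supp(\alpha^1))<\frac{\delta}{4n}.
\end{align}

Let $J':=\{y:\dist(y,J)\le1\}$. For $y\notin J'$ we have $|\xi(x,y)|\le K(1+|y|)\dist(x,A^c)$. We can therefore fix $L$, independently of $n$ and $\alpha$, such that $\xi-g$ is $L$-Lipschitz on $\R\times J'$ and
\[
|\xi(x,y)|\le L\dist(x,A^c)\dist(y,J)\qquad\text{for }y\notin J'.
\]

We claim that $\xi(x,y)\le c_0(x,y)$ for every atom $x$ of $\alpha^1$ and every $y\in\R$. If $y\notin J'$, then $g(x,y)=0$ and the last display proves the claim. Let $y\in J'$ and $d:=\dist((x,y),\Gamma)$. As $B\subseteq J$, the points of $\Gamma$ and of $A^c\times B^c$ nearest to $(x,y)$ lie in $\R\times J'$. If $d<\delta/(4n)$, then \eqref{eq:agree} applies to a nearest point of $\Gamma$, and so $(\xi-g)(x,y)\le Ld$. Otherwise we use that $A^c\times B^c$ is within distance $\delta/(2n)$ of every point, which gives $(\xi-g)(x,y)\le L\delta/(2n)\le2Ld$. This proves the claim.

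Every competitor $\alpha'$ of $\alpha$ gives $\xi$ the same integral as $\alpha$ does. Hence, by \eqref{eq:agree} and the claim,
\[
\int c_0\,d\alpha=\int g\,d\alpha=\int\xi\,d\alpha=\int\xi\,d\alpha'\le\int c_0\,d\alpha'.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The functions $g$, $\dist(\cdot,\Gamma)$ and $\dist(\cdot,A^c)$ are $K$-Lipschitz and bounded by $K/n$. So there is $K_0=K_0(\mu,\nu)$ such that, for $t\in[0,1]$,
\begin{align*}
|c_0(x,y+t)-c_0(x,y)|&\le K_0\min(t,1/n),\\
|c_0(x+t,y)-c_0(x,y)|&\le K_0(1+|y|)\min(t,1/n).
\end{align*}
By \eqref{eq:concave} we have $n\omega(1/n)\min(t,1/n)\le\omega(t)$. Thus $c:=n\omega(1/n)c_0/K_0$ belongs to $\mathcal C_\omega$, and $\Gamma$ is $k$-optimal for $c$ by Lemma \ref{lem:kopt}. We have $c_0=g$ on $\Gamma$ and $n\le2k/\gamma$, so \eqref{eq:gain} and \eqref{eq:concave} yield
\[
\int c\,d\pi-\int c\,d\pi'\ge\frac{m_*\tau^2}{2K_0}\,\omega(1/n)\ge\frac{\gamma m_*\tau^2}{4K_0}\,\omega(1/k).\qedhere
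\]
\end{proof}

\section{Proofs of the other statements in Section \ref{sec:main}}\label{sec:rest}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
The lower bound is Theorem \ref{thm:lower}. For the upper bound let $c\in\mathcal C_\omega$, which is integrable by \eqref{eq:growth}. In the variable $y$ it has the global modulus $\tilde\omega(t):=\omega(t)+\omega(1)t$, and $\tilde\omega(1/k)\le2\omega(1/k)$.

For $k\ge16$ we apply Theorem \ref{thm:upper}(i) with $n=\lfloor k/16\rfloor$. Since $\sup_nnQ_n(\nu)<\infty$, the excess cost is at most $18\tilde\omega(K/k)$ for some $K=K(\nu)$. For $k<16$ we compare $c(x,y)$ with $c(x,0)$, and Jensen's inequality bounds the excess cost by $2\tilde\omega(\int|y|\,d\nu)$. In both cases \eqref{eq:concave} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ot}]
By gluing, there are random variables $X_1,Y_1,\dots,X_k,Y_k$ with $(X_i,Y_i)\sim\pi$ for $i\le k$ and $(X_{i+1},Y_i)\sim\pi'$ for $i<k$. Taking expectations in the assumed inequality gives $k\int c\,d\pi\le(k-1)\int c\,d\pi'+1$.
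\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:norate}]
Let $\nu$, and hence $\mu$, live on $[-R,R]$. Apply Theorem \ref{thm:lower} with $\omega(t)=\min(kt,1)$. Intersect $\Gamma$ with $[-R,R]^2$, and compose $c$ with the projection onto this square. By \eqref{eq:growth}, the new cost has oscillation at most $4+4R$. An affine normalisation gives the claim with $a'=a/(4+4R)$.
\end{proof}

\begin{proof}[Proof of Example \ref{ex}]
For $x\in[1,2)$ let $R_\vartheta(x)\in[2,3)$ be congruent to $x+\vartheta$ modulo $1$. Let $\pi^{(\vartheta)}$ have first marginal $\mu$, and send $x$ to $R_\vartheta(x)$ with probability $x/R_\vartheta(x)$ and to $0$ otherwise. Then $\pi^{(\vartheta)}\in\M(\mu,\nu)$, and its cost is $f(\vartheta)/\log2$. Taking $\vartheta=0$ shows that $C(\mu,\nu)=0$.

Now let $\vartheta=1/(2k)$. For large $k$ we have
\begin{align}\label{eq:tangent}
f(d)\ge\vartheta^s+s\vartheta^{s-1}(|d|-\vartheta)\qquad\text{for }|d|\le1/2.
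\end{align}
For $|d|\le1/4$ this is convexity. For the other $d$ it holds because the right side tends to zero uniformly.

Take $x_1,\dots,x_m\in[1,2)$ with $m\le k$, and put $x_{m+1}:=x_1$. Let $d_i\in[-1/2,1/2]$ be congruent to $R_\vartheta(x_i)-x_{i+1}$. The sum $\sum_id_i$ is congruent to $m\vartheta\in[0,1/2]$, so $\sum_i|d_i|\ge m\vartheta$. By \eqref{eq:tangent}, $\sum_if(d_i)\ge mf(\vartheta)$. Thus any $k$ points of the graph of $R_\vartheta$ form a cyclically monotone set for $f(y-x)$, and every measure on them solves the finite classical transport problem between its marginals.

Let $\alpha$ be supported on at most $k$ points of $\mathrm{graph}(R_\vartheta)\cup([1,2)\times\{0\})$, and let $\alpha'$ be a competitor. The measures $y\,\alpha(dx,dy)$ and $y\,\alpha'(dx,dy)$ have the same marginals, and the first lives on the graph. Hence $\int c\,d\alpha\le\int c\,d\alpha'$, and $\pi^{(\vartheta)}$ is $k$-optimal.
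\end{proof}

\appendix
\section{Proofs of the two approximation results}

We use the Richter--Tchakaloff theorem in the following form, see \cite[Corollary 2]{BT}. If $F$ is an integrable $\R^N$-valued function on a probability space and $\Omega_0$ has full measure, then the mean of $F$ is a convex combination of at most $N+1$ values of $F$ on $\Omega_0$.

\begin{proof}[Proof of Lemma \ref{lem:disc}]
Choose $G_0$ with $|G_0|\le n$ such that the measure $\dist(y,G_0)\,\nu(dy)$ has mass at most $Q$. Adding at most $n-1$ quantiles of this measure to $G_0$, we obtain a set $G$ with
\begin{align}\label{eq:cells}
\int\dist(y,G)\,\nu(dy)\le Q,\qquad\int_I\dist(y,G)\,\nu(dy)\le Q/n
\end{align}
for every component $I$ of $\R\setminus G$. Let $\mathcal F$ consist of the functions $(y-t)^+$, $t\in G$, and the functions $\dist(y,G)\mathbf 1_I(y)$. Then $|\mathcal F|\le4n-1$.

Next we use the classical decomposition into two-point laws. For $y_-<x<y_+$, or $y_-=x=y_+$, let $b(x,y_-,y_+)$ be the law on $\{y_-,y_+\}$ with mean $x$. Put
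\[
\lambda_x(dy_-,dy_+):=\pi_x(\{x\})\,\delta_{(x,x)}+\frac{(y_+-y_-)\mathbf 1_{\{y_-<x<y_+\}}}{\int(y-x)^+\,\pi_x(dy)}\,\pi_x(dy_-)\,\pi_x(dy_+),
\]
where the second term is omitted if its denominator vanishes. By the martingale property, $\pi_x=\int b(x,y_-,y_+)\,d\lambda_x$ for $\mu$-a.e.\ $x$. Define $\lambda'_x$ from $\pi'_x$ in the same way. Under the probability measure $\mu(dx)\lambda_x(dy_-,dy_+)\lambda'_x(dy'_-,dy'_+)$ we have, almost surely, $(x,y_\pm)\in\Gamma$ and $y_\pm,y'_\pm\in\supp(\nu)$.

Write $b=b(x,y_-,y_+)$ and $b'=b(x,y'_-,y'_+)$. We apply the Richter--Tchakaloff theorem to the at most $8n-1$ integrable functions
\[
\int f\,db,\quad\int f\,db'\quad(f\in\mathcal F),\qquad\int c(x,\cdot)\,d(b-b').
\]
This gives at most $8n$ triples $(x_j,b_j,b'_j)$ with weights $w_j$. Set
\[
\alpha:=\sum_jw_j\,\delta_{x_j}\otimes b_j,\qquad\beta:=\sum_jw_j\,\delta_{x_j}\otimes b'_j.
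\]
Then (i) and (ii) hold, and $\alpha^2$, $\beta^2$ and $\nu$ agree on $\mathcal F$. With \eqref{eq:cells} this gives (iv).

For (iii), let $\rho\in\mathcal P_1(\R)$. Let $\hat U_\rho$ interpolate $U_\rho$ linearly between the points of $G$, with slope $-1$ to the left of $G$ and slope $0$ to the right. For $t$ in a component $I$ of $\R\setminus G$ we claim that
\begin{align}\label{eq:interp}
0\le\hat U_\rho(t)-U_\rho(t)\le\int_I\dist(y,G)\,\rho(dy).
\end{align}
By linearity it suffices to take $\rho=\delta_y$. The difference is then zero if $y\notin I$. If $y\in I=(l,r)$ with $I$ bounded, it lies between $0$ and $(y-l)(r-y)/(r-l)\le\dist(y,G)$. If $y\in I$ with $I$ unbounded, it equals $\min(\dist(t,G),\dist(y,G))$. This proves \eqref{eq:interp}. Since $\hat U_{\alpha^2}=\hat U_{\beta^2}$, (iii) follows from \eqref{eq:cells} and \eqref{eq:interp}.
\end{proof}

For a continuous function $u$ on a compact interval, let $u^{**}$ be its largest convex minorant there. It is continuous, equals $u$ at both endpoints, and is affine on each component of $\{u>u^{**}\}$.

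\begin{lemma}\label{lem:env}
If $u,v$ are continuous on a compact interval and $v$ is convex, then $(u+v)^{**}-u^{**}$ is convex.
\end{lemma}

\begin{proof}
Call this function $F$. From $u^{**}+v\le(u+v)^{**}\le u+v$ we see that $F\ge v$, with equality on $\{u=u^{**}\}$. On each component of $\{u>u^{**}\}$, the function $F$ is convex. So at every interior point $F$ is touched from below, locally, by a line.

Suppose that $F$ exceeds one of its chords. Subtract the chord and consider the leftmost maximiser between its endpoints. The touching line there must be horizontal. The difference is then constant near that point, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
We work on an interval $[l,r]$, $l<r$, that contains the supports of $\alpha^2$ and $\beta^2$, and hence that of $\alpha^1$. Let $\alpha'$ minimise the integral of $\tilde c$ over $\M(\alpha^1,\alpha^2)$. By duality for finite linear programs there are affine functions $\ell_x$, $x\in\supp(\alpha^1)$, such that
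\begin{align}\label{eq:dual}
\int\tilde c\,d\alpha'=\int\ell_x(x)\,\alpha^1(dx)+\int\psi\,d\alpha^2,\qquad\psi(y):=\min_x\{\tilde c(x,y)-\ell_x(y)\}.
\end{align}
Put $u:=-\psi-q$ and $w:=u^{**}$. We have $\tilde c(x,\cdot)-\psi=u+(q+\tilde c(x,\cdot))$, so Lemma \ref{lem:env} shows that $F_x:=(\tilde c(x,\cdot)-\psi)^{**}-w$ is convex. Moreover
\[
\ell_x-w\le F_x\le\tilde c(x,\cdot)-\psi-w.
\]
We apply Jensen's inequality to $F_x$ under $\beta_x$, and then use $\int w\,d\alpha^1\le\int w\,d\alpha^2$ and \eqref{eq:dual}. This gives
\begin{align}\label{eq:compare}
\begin{split}
\int\tilde c\,d\beta&\ge\int\big(\ell_x(x)-w(x)\big)\,\alpha^1(dx)+\int(\psi+w)\,d\beta^2\\
&\ge\int\tilde c\,d\alpha'+\int(\psi+w)\,d(\beta^2-\alpha^2).
\end{split}
\end{align}

Write $\psi+w=q-\chi$ with $\chi:=u+2q-w$. The function $u+2q=\max_x\{q-\tilde c(x,\cdot)+\ell_x\}$ is convex. Hence $\chi=(u+2q)^{**}-u^{**}$, which is convex by Lemma \ref{lem:env}. Also $\chi\ge2q$, with equality at $l$ and $r$. The slopes of $\chi$ therefore lie in $[2q'(l+),2q'(r-)]$, an interval of length at most $2\Lambda$.

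It follows that, up to an affine function, $(\psi+w)(y)=\int(y-t)^+\,m(dt)$ on $[l,r]$ for a signed measure $m$ of total variation at most $3\Lambda$. Since $\alpha^2$ and $\beta^2$ have the same mean, the last integral in \eqref{eq:compare} is at least $-3\Lambda\|U_{\alpha^2}-U_{\beta^2}\|_\infty$.
\end{proof}

\end{document}
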